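\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newenvironment{proof}{{\noindent\it Proof.\,}}{\hfill $\square$\par\medskip}
\newcommand{\trace}{\mathop{\mathrm{tr}}}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\claim}[1]{\par\medskip\noindent\emph{#1}:}

\begin{document}

\title{\bf Sharp Limits on the Advantage of\\ Quaternion ARMA Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pu and Li gave online algorithms for the quaternion ARMA model and observed that they outperform real algorithms applied component-wise. We determine exactly how far this advantage can go under the squared loss. On data from stable and invertible models of total order $n=p+q$, the supremum of the loss ratio is $\Lambda_n=\prod_{l=1}^n(1+\csc\frac{(2l-1)\pi}{2n})$. On arbitrary data it is $(3.2099\ldots)^n$. Against complex predictors with the best imaginary axis, the same formulas hold with $n-1$ in place of $n$. Under the moving average assumption of Pu and Li, the whole moving average part counts as order one, whatever its length. The lower bounds hold for all nonlinear predictors, and one component-wise online algorithm attains both real ratios up to a logarithmic term. We also show that the algorithms of Pu and Li can lose their entire advantage when two channels are exchanged.
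\end{abstract}

\section{Introduction}

Quaternion adaptive filters process the four channels of a signal jointly, and so exploit couplings that separate real filters cannot see \cite{qlms}. Pu and Li \cite{puli} brought this idea to online time series prediction. Building on the real-valued method of \cite{oarma}, they proposed gradient and Newton algorithms for the quaternion ARMA (qARMA) model, with regret bounds that are polylogarithmic in the horizon $T$. In their simulations, these algorithms approach the noise level and component-wise real algorithms do not.

The size of this gap has been left open. It measures both how much the quaternion algorithms can gain and how much of their guarantee survives in real or complex arithmetic. The closest results that we know compare widely linear with strictly linear estimation. Schreier, Scharf and Mullis \cite{ssm} found a maximal gain of $2$ in a complex estimation problem, and the quaternion gain for given covariances is quantified in \cite{jkm,xia}. For one given stationary Gaussian model, the component-wise error follows from the Szeg\H{o}--Kolmogorov formula \cite{gs}, and the logarithm of the gap is Geweke's feedback measure \cite{geweke}. To our knowledge, no bound over all qARMA models of a given order was known. For general four-channel ARMA models there is no finite bound (Example 3).

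In this paper, we find the exact worst-case loss ratios, or \emph{competitive ratios}. Let $K=0.91596\ldots$ be Catalan's constant, and put
\begin{equation}\label{const}
\Lambda_n=\prod_{l=1}^{n}\Big(1+\csc\frac{(2l-1)\pi}{2n}\Big),\qquad \Lambda_0=1,\qquad \Delta=e^{4K/\pi}=3.2099\ldots
\end{equation}
Theorems 1 and 2 give the following ratios against stable and invertible qARMA$(p,q)$ models, where $n=p+q$.
\begin{center}
\begin{tabular}{l|cc}
 & qARMA data & arbitrary data\\ \hline
four real predictors & $\Lambda_n$ & $\Delta^n$\\
two complex predictors, best axis & $\Lambda_{n-1}$ & $\Delta^{n-1}$
\end{tabular}
\end{center}
Each quaternion coefficient is therefore worth at most $5.07$ dB. Under Assumption 2 of \cite{puli}, the table holds with $n=p+1$ for all $p,q\ge1$. Theorem 3 attains the first row online, with an additive term $O((p+q)\log(nT))$. Theorem 4 shows that exchanging two channels can cost the algorithms of \cite{puli} the full factor $\Lambda_n$.

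The main step is a sharp inequality for the condition number of a matrix polynomial on the unit circle (Lemma 2). It is in the spirit of Littlewood's subordination theorem \cite{duren}, and its proof borrows an analytic disc from Nelson \cite{nelson}. The constant $\Delta$ is known from the inequalities of Kneser, Borwein and Boyd for the norms of polynomial factors \cite{borwein,boyd,pr}. For even $n$, $\Lambda_n$ coincides with the constant in Borwein's inequality. We do not use those inequalities.

\section{Preliminaries}

\subsection{Notations}

We write $\mathbf H$ for the quaternions, $u^*$ for the conjugate of $u$, and $A^H$ for the Hermitian transpose of a matrix $A$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. An invertible complex $2\times2$ matrix has singular values $\sigma_1\ge\sigma_2$ and logarithmic condition number
\[
\kappa(A)=\log(\sigma_1/\sigma_2)=\log\|A\|+\log\|A^{-1}\|.
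\]
Thus $\kappa(A^{-1})=\kappa(A)$ and $\kappa(AB)\le\kappa(A)+\kappa(B)$.

Signals vanish for $t\le0$, and $\|x\|_T^2=\sum_{t=1}^T|x_t|^2$. A \emph{filter} is a power series $\Psi=\sum_{l\ge0}\psi_lz^l$ over $\mathbf H$, where $z$ commutes with the coefficients. It acts by $(\Psi x)_t=\sum_l\psi_lx_{t-l}$. We put $\|\Psi\|_2^2=\sum_l|\psi_l|^2$ and call $\Psi$ \emph{summable} if $\sum_l|\psi_l|<\infty$. A \emph{noise} is a sequence of independent zero-mean random quaternions with finite variances. It need not be identically distributed or isotropic.

Functions on the unit circle are written in the variable $z=e^{i\omega}$. Their mean is $\av f=\frac1{2\pi}\int_0^{2\pi}f\,d\omega$, and their geometric mean is $\GM(f)=\exp\av{\log f}$. By Jensen's formula,
\begin{equation}\label{jensen}
\GM\big(b+c\cos(\omega-\omega_0)\big)=\tfrac12\big(b+\sqrt{b^2-c^2}\big)\qquad(b\ge|c|,\ b>0).
\end{equation}
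If $w(\omega)$ is continuous, positive and even, there is a bounded analytic outer function $g_w$ with real Taylor coefficients \cite{duren} such that
\begin{equation}\label{outer}
g_w(0)=1,\qquad |g_w|^2=\GM(w)/w\quad\text{a.e. on the circle}.
\end{equation}

\subsection{Complex Representation of Quaternion Filters}

We use the standard homomorphism
\[
\chi(a+bj)=\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix}\quad(a,b\in\mathbf C),
\]
and put $\widehat\Psi(z)=\sum_l\chi(\psi_l)z^l$. The map $\Psi\mapsto\widehat\Psi$ is multiplicative. Since $\overline{\chi(u)}=\chi(j)\chi(u)\chi(j)^{-1}$, the singular values of $\widehat\Psi(e^{i\omega})$ are even in $\omega$. The quantity $\frac12\|\widehat\Psi\|_F^2$ is the sum of the squared moduli of the four real coordinate series of $\Psi$.

Suppose that $\widehat\Psi$ is bounded and analytic in the disc. For every signal $y$, causality and Parseval's identity give
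\begin{equation}\label{hinf}
\|\Psi y\|_T^2\le \operatorname*{ess\,sup}_\omega\|\widehat\Psi\|^2\cdot\|y\|_T^2 .
\end{equation}
For every noise $\epsilon$, the identity $|uv|=|u||v|$ gives $\E|(\Psi\epsilon)_t|^2=\sum_l|\psi_l|^2\E|\epsilon_{t-l}|^2$. Hence
\begin{equation}\label{htwo}
\E\|\Psi\epsilon\|_T^2\le\|\Psi\|_2^2\,\E\|\epsilon\|_T^2,\qquad \|\Psi\|_2^2=\av{\tfrac12\|\widehat\Psi\|_F^2}.
\end{equation}

A \emph{section} is a polynomial filter $1+B$, where $B=\sum_{l\ge1}b_lz^l$ and $\sum_l|b_l|<1$. Its degree is arbitrary. It has a summable inverse, and $\|\widehat B(z)\|\le|z|\sum_l|b_l|$ on the closed disc.

\section{Split Prediction for Quaternion ARMA}

The qARMA$(p,q)$ equation of \cite{puli} is $\Phi x=\Theta\epsilon$, where
\[
\Phi=1-\sum_{l=1}^p\alpha_lz^l,\qquad\Theta=1+\sum_{l=1}^q\beta_lz^l .
\]
We identify the model with the filter $M=\Phi^{-1}\Theta$. On any sequence $x$, its recursive predictor makes the errors $M^{-1}x$ and suffers the loss
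\[
L_T(M)=\|M^{-1}x\|_T^2 .
\]
Up to the initial condition, this is the predictor $x_t^\infty(\alpha,\beta)$ of \cite{puli}. If $x=M\epsilon$, then $L_T(M)=\|\epsilon\|_T^2$.

We always assume stability, meaning that $\det\widehat\Phi$ has no zero in the closed disc. The symbol $\mathcal M$ stands for either of the following classes, each with its own order $n\ge1$.
\begin{enumerate}
\item The class $\mathcal I_{p,q}$ of invertible models, for which $\det\widehat\Theta$ has no zero in the closed disc. Here $n=p+q$.
\item The class $\mathcal A_{p,q}$, $q\ge1$, of models with $\sum_l|\beta_l|<1$. Here $n=p+1$.
\end{enumerate}
The second condition is Assumption 2 of \cite{puli}, since it holds exactly when $1-\sum_l|\beta_l|z^l$ has no zero in the closed disc.

The \emph{real split} of $\mathbf H$ is $\mathbf R\oplus\mathbf Ri\oplus\mathbf Rj\oplus\mathbf Rk$. A \emph{complex split} is $\mathbf C_\mu\oplus\mathbf C_\mu^\perp$, where the axis $\mu$ is a pure unit quaternion and $\mathbf C_\mu=\mathbf R+\mathbf R\mu$. A \emph{split predictor} fixes a split and predicts the projection of $x_t$ on each summand from the past projections on that summand alone. It may be nonlinear and randomized, and it may know $T$. Both the predictor and its axis may depend on the law of the data. The component-wise baselines of \cite{puli} are real split predictors.

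To treat the two kinds of split together, we put
\[
N=n\ \text{ in the real case},\qquad N=n-1\ \text{ in the complex case}.
\]
In the complex case we exclude the class $\mathcal A_{0,q}$.

\subsection{Split Filters for a Known Model}

Every monic polynomial over $\mathbf H$ in a central variable is a product of monic linear factors \cite[\S16]{lam}. Applied to $z^p\Phi(1/z)$, this writes $\Phi$ as a product of $p$ factors $1-uz$. The determinant of such a factor is $1-2\re(u)z+|u|^2z^2$, whose zeros have modulus $1/|u|$. Stability therefore forces $|u|<1$, so each factor is a section. In $\mathcal I_{p,q}$ we factor $\Theta$ in the same way. In $\mathcal A_{p,q}$, $\Theta$ is itself a section. In both classes,
\begin{equation}\label{factor}
M=F_1F_2\cdots F_n,
\end{equation}
where $F_1,\dots,F_p$ are inverses of sections and the other factors are sections. Outside $\mathcal A_{0,q}$, the first factor is $(1-uz)^{\pm1}$ for some $u$.

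Any list of such factors defines three positive even functions,
\begin{equation}\label{env}
S_1=\prod_l\sigma_1(\widehat F_l)^2,\qquad S_2=\prod_l\sigma_2(\widehat F_l)^2,\qquad S=\tfrac12(S_1+S_2).
\end{equation}
In the real case, we use the list $F_1,\dots,F_n$ and set
\[
g_{\rm av}=g_S,\qquad g_{\max}=g_{S_1}.
\]
In the complex case, we choose $\mu$ with $u\in\mathbf C_\mu$, use the list $F_2,\dots,F_n$, and set
\[
g_{\rm av}=g_SF_1^{-1},\qquad g_{\max}=g_{S_1}F_1^{-1}.
\]
Each of these filters $g$ has constant term $1$, and its coefficients preserve the summands of the split. So $\tilde x=x-gx$ is a split predictor with errors $gx$.

\subsection{Component-Wise Online Learning for an Unknown Model}

When the model is unknown, Algorithm 1 aggregates the real filters over a net of factorizations. The distance between sections is $\sum_l|b_l-b_l'|$. The sections of degree at most $d$ form the open unit ball of a norm on $\mathbf R^{4d}$, so they contain a $\delta$-net with at most $(3/\delta)^{4d}$ points. A slight damping makes the net accurate even when the model has roots close to the circle.

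\begin{algorithm}[htb]
\caption{Component-wise exponential weights for qARMA}
\textbf{Input:} class $\mathcal M$; horizon $T\ge2$; bound $X$ on $|x_t|$.

Set $r=1-T^{-2}$, $\delta=1/(nT^3)$ and $\mathcal E=\{1\}$.

Take a $\delta$-net for the section in each position of (\ref{factor}).

\textbf{for} each resulting list $F_1',\dots,F_n'$ \textbf{do}

\qquad compute the functions $S_1',S'$ of (\ref{env}) for $F_1'(rz),\dots,F_n'(rz)$;

\qquad add the filters $g_{S_1'}(z/r)$ and $g_{S'}(z/r)$ to $\mathcal E$;

\textbf{end for}

\textbf{for} $t=1$ \textbf{to} $T$, separately for each real channel $y$, \textbf{do}

\qquad let each $g\in\mathcal E$ propose $y_t-(gy)_t$, clipped to $[-X,X]$;

\qquad let $\ell_g$ be the total squared error of its earlier proposals for $y$;

\qquad predict the mean of the proposals with weights $\exp(-\ell_g/(8X^2))$;

\textbf{end for}
\end{algorithm}

\emph{Remark 1:} The set $\mathcal E$ has at most $1+2(3nT^3)^{4(p+q)}$ elements. The algorithm shows what is attainable and is not meant to be practical.

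\section{Competitive Ratio Analysis}

We first bound the loss of the filters of Section 3.1. We then construct models on which no split predictor does better.

\subsection{An Extremal Inequality for Sections}

The extremal filter turns out to be $1-iz$, which is a limit of sections. Its squared singular values and its logarithmic condition number are
\begin{equation}\label{star}
2\pm2|\sin\omega|=2|\cos\omega|\,e^{\pm\kappa_*},\qquad\kappa_*=\operatorname{artanh}|\sin\omega| .
\end{equation}
The function $\kappa_*$ has the distribution of $\log\cot(\theta/2)$ with $\theta$ uniform on $(0,\pi/2)$.

\claim{Lemma 1} With $s=\sin\omega$, we have
\begin{gather*}
e^{\av{\kappa_*}}=\GM(2+2|s|)=\Delta,\\
\GM(\cosh N\kappa_*)=\GM\Big(\frac{(2+2s)^N+(2-2s)^N}{2}\Big)=\Lambda_N .
\end{gather*}
Moreover, $\Lambda_N/\Delta^N$ decreases to $\frac12$ as $N\to\infty$.

\begin{proof}
The first equality in each line follows from (\ref{star}) and $\GM(2|\cos\omega|)=1$. The classical integral $\int_0^{\pi/4}\log\cot\theta\,d\theta=K$ gives $\av{\kappa_*}=4K/\pi$.

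Let $N\ge1$ and $\theta_l=(2l-1)\pi/(2N)$. Then
\[
\tfrac12\big((1+s)^N+(1-s)^N\big)=\prod_{l=1}^N(1+is\cot\theta_l).
\]
Indeed, both sides have degree $2\lfloor N/2\rfloor$, equal $1$ at $s=0$, and vanish at the distinct points $i\tan\theta_l$ with $\theta_l\ne\pi/2$. By (\ref{jensen}) in the variable $2\omega$,
\[
\GM(1+\sin^2\omega\cot^2\theta_l)=\Big(\frac{1+\csc\theta_l}{2}\Big)^2 .
\]
Taking square roots, multiplying over $l$ and restoring the factor $2^N$ gives $\Lambda_N$. Finally, $\Lambda_N/\Delta^N=\frac12\GM(1+e^{-2N\kappa_*})$, which decreases to $\frac12$.
\end{proof}

The next lemma says that a section of any degree is no worse conditioned than $1-iz$, in the increasing convex order.

\claim{Lemma 2} For every section $F$ and every $\tau\ge0$,
\[
\av{(\kappa(\widehat F)-\tau)_+}\le\av{(\kappa_*-\tau)_+}.
\]

\begin{proof}
Write $F=1+B$ and fix $r$ with $\sum_l|b_l|<r<1$. Choose $\theta_0\in(0,\pi/2]$ with $\tau=\log\cot(\theta_0/2)$. Put $a=\log(2\cos(\theta_0/2))$ and $b=\log(2\sin(\theta_0/2))$, so that $a-b=\tau$. On the unit circle define
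\[
h_r(\zeta)=(\log|1+r\zeta|-a)_++(b-\log|1+r\zeta|)_+ .
\]
Given $\eta>0$, the Weierstrass theorem provides a complex polynomial $f$ with $h_r\le\re f\le h_r+\eta$ on the circle. We claim that every complex $2\times2$ matrix $C$ with $\|C\|<1$ satisfies
\begin{equation}\label{major}
(\kappa(I+rC)-\tau)_+\le\re\trace f(C).
\end{equation}

We first check (\ref{major}) for unitary $C$. Order its eigenvalues so that $|1+r\lambda_1|\ge|1+r\lambda_2|$. These two numbers are the singular values of $I+rC$. The left side of (\ref{major}) is therefore at most
\[
(\log|1+r\lambda_1|-a)_++(b-\log|1+r\lambda_2|)_+\le h_r(\lambda_1)+h_r(\lambda_2)\le\re\trace f(C).
\]
For $\|C\|<1$, take a singular value decomposition $C=U\,\mathrm{diag}(c_1,c_2)V$. As in \cite{nelson}, put
\[
C(\zeta)=U\,\mathrm{diag}\Big(\frac{c_1+\zeta}{1+c_1\zeta},\frac{c_2+\zeta}{1+c_2\zeta}\Big)V .
\]
This function is analytic near the closed disc, contractive on it, and unitary on the circle, with $C(0)=C$. Both $I+rC(\zeta)$ and its inverse are analytic near the closed disc, so the logarithms of their norms are subharmonic. Along $C(\zeta)$, the left side of (\ref{major}) is thus subharmonic, while the right side is harmonic. The inequality holds on the circle, and so it holds at $\zeta=0$. This proves the claim.

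Now take $C=\widehat B(e^{i\omega})/r$ in (\ref{major}) and average over $\omega$. The polynomial $\trace f(\widehat B(z)/r)$ has constant term $2f(0)$, so
\[
\av{(\kappa(\widehat F)-\tau)_+}\le2\re f(0)\le2\av{h_r}+2\eta .
\]
Let $\eta\to0$ and then $r\to1$. Since $\sqrt r\,|1+\zeta|\le|1+r\zeta|\le2$, dominated convergence gives the limit
\begin{align*}
2\av{h_1}&=\frac2\pi\int_0^{\theta_0}\Big(\log\big(2\cos\tfrac\theta2\big)-a\Big)d\theta+\frac2\pi\int_0^{\theta_0}\Big(b-\log\big(2\sin\tfrac\theta2\big)\Big)d\theta\\
&=\frac2\pi\int_0^{\theta_0}\big(\log\cot\tfrac\theta2-\tau\big)d\theta=\av{(\kappa_*-\tau)_+}.
\end{align*}
\end{proof}

\claim{Lemma 3} Let $W$ be the product of a list of $N$ sections or inverses of sections, and define $S_1,S$ by (\ref{env}). Then
\[
\|\widehat W\|^2\le S_1,\qquad\tfrac12\|\widehat W\|_F^2\le S,\qquad\GM(S_1)\le\Delta^N,\qquad\GM(S)\le\Lambda_N .
\]

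\begin{proof}
The case $N=0$ is trivial. Let $\kappa_l$ be the logarithmic condition number of the $l$th factor, and let $D=|\det\widehat W|$. Then
\[
S_1=De^{\sum_l\kappa_l},\qquad S=D\cosh\sum_l\kappa_l .
\]
Also $\|\widehat W\|^2=De^{\kappa(\widehat W)}$ and $\frac12\|\widehat W\|_F^2=D\cosh\kappa(\widehat W)$. The first two bounds follow from $0\le\kappa(\widehat W)\le\sum_l\kappa_l$.

The function $\det\widehat W$ is analytic and zero-free on the closed disc and equals $1$ at the origin. Hence $\GM(D)=1$. Lemma 2 applies to each $\kappa_l$, because inversion preserves $\kappa$. With $\tau=0$, it gives $\GM(S_1)\le\Delta^N$.

The function $\varphi(y)=\log\cosh Ny$ is convex, and $\varphi(y)=\int_0^\infty\varphi''(\tau)(y-\tau)_+\,d\tau$ for $y\ge0$. Convexity and Lemmas 1 and 2 give
\[
\log\GM(S)=\av{\varphi\Big(\frac1N\sum_l\kappa_l\Big)}\le\frac1N\sum_l\av{\varphi(\kappa_l)}\le\av{\varphi(\kappa_*)}=\log\Lambda_N .
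\]
\end{proof}

\subsection{Exact Ratios for Split Predictors}

We need the Szeg\H{o}--Kolmogorov lower bound for processes that start from rest. Write $[\,\cdot\,]_t$ for the truncation of a series to degrees less than $t$.

\claim{Lemma 4} Let $\psi$ be a row and $\psi^+$ a column of summable complex series, with $\psi\psi^+=1$. Let $v_t$ be the infimum of $\|[g\psi]_t\|_2^2$ over complex series $g$ with $g(0)=1$. Then $\lim_tv_t\ge\GM(|\psi|^2)$.

\begin{proof}
The sequence $v_t$ is nondecreasing and at most $\|\psi\|_2^2$. Choose polynomials $g^{(t)}$ of degree less than $t$ that come within $1/t$ of the infimum. Since $g^{(t)}=[[g^{(t)}\psi]_t\psi^+]_t$, their $\ell^2$ norms are bounded. A subsequence converges coefficientwise to a square-summable $g$ with $g(0)=1$. Jensen's inequality gives $\GM(|g|^2)\ge|g(0)|^2=1$. By Fatou's lemma,
\[
\lim_tv_t\ge\|g\psi\|_2^2=\av{|g|^2|\psi|^2}\ge\GM(|g|^2)\,\GM(|\psi|^2)\ge\GM(|\psi|^2).
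\]
\end{proof}

For a summable filter $\Psi$ with a summable inverse, define
\[
\rho_{\mathbf R}(\Psi)=\GM\big(\tfrac12\|\widehat\Psi\|_F^2\big),\qquad
\rho_{\mathbf C}(\Psi)=\inf_{\xi\in\mathbf C^2,\,|\xi|=1}\GM\big(|\xi^H\widehat\Psi|^2\big).
\]
We write $\rho$ for the one that matches the kind of split. The next lemma covers nonlinear predictors while keeping the data bounded.

\claim{Lemma 5} For every $\rho'<\rho(\Psi)$, there is a bounded i.i.d.\ noise with $\E|\epsilon_t|^2\le4$ such that, on $x=\Psi\epsilon$, every split predictor satisfies
\[
\liminf_{T\to\infty}\frac1T\,\E\|x-\tilde x\|_T^2>4\rho' .
\]

\begin{proof}
First let the $\epsilon_t$ be standard Gaussian in $\mathbf R^4$, and write $\E_0$ for the expectation. Let $y$ be the projection of $x$ on one summand, of real dimension $d\in\{1,2\}$.

For the real split, $y=\psi\epsilon$, where $\psi$ is a row of the real $4\times4$ matrix of left multiplication by $\Psi$. Its entries are the coordinate series of $\Psi$ up to order and sign, so $|\psi|^2=\frac12\|\widehat\Psi\|_F^2$. The matching column of the matrix of $\Psi^{-1}$ serves as $\psi^+$.

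For a complex split, choose a unit quaternion $u$ with $u^*\mu u=i$, and let $\xi$ be the first column of $\chi(u)$. The two projections of $x_t$ are identified isometrically with the entries of the first row of $\chi(u^*x_tu)$. This row equals
\[
\sum_l\xi^H\chi(\psi_l)\chi(\epsilon_{t-l}u).
\]
Each column of $\chi(\epsilon_tu)$ has four independent standard normal real coordinates. So $y$ is a circular Gaussian process with transfer row $\psi=\xi^H\widehat\Psi$, and we may take $\psi^+=\widehat\Psi^{-1}\xi$.

In both cases, the conditional law of $y_t$ given $y_1,\dots,y_{t-1}$ is an isotropic Gaussian with variance at least $v_t$ per real coordinate. By Lemma 4, $\lim_t v_t\ge\rho(\Psi)$. For $\lambda>0$ and any prediction $\tilde y_t$, the conditional expectation of $\exp(-\lambda|y_t-\tilde y_t|^2)$ is at most $(1+2\lambda v_t)^{-d/2}$. The total loss $\ell$ on this summand therefore obeys
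\[
\E_0e^{-\lambda\ell}\le\prod_{t=1}^T(1+2\lambda v_t)^{-d/2}.
\]

Now condition each $\epsilon_t$ on the event $|\epsilon_t|\le R$, which has probability $\pi_R$. The new noise is bounded and symmetric, with $\E|\epsilon_t|^2\le4$. Up to time $T$, its density with respect to the Gaussian law is at most $\pi_R^{-T}$. Hence
\[
\lambda\,\E\ell\ge-\log\E e^{-\lambda\ell}\ge\frac d2\sum_{t=1}^T\log(1+2\lambda v_t)+T\log\pi_R .
\]
Summing over the $4/d$ summands bounds the lower limit in the lemma from below by
\[
\frac2\lambda\log(1+2\lambda\rho(\Psi))+\frac4\lambda\log\pi_R .
\]
This exceeds $4\rho'$ if we take $\lambda$ small and then $R$ large. Neither choice depends on the predictor or its axis.
\end{proof}

We now construct the extremal models. For $0<r<1$, let
\begin{equation}\label{extremal}
M_r=\begin{cases}(1+r^2z^2)^{-p}\,(1-rjz)^{N}&\text{in the real case},\\[2pt]
(1+r^2z^2)^{-p}\,(1-riz)(1-rjz)^{N}&\text{in the complex case}.\end{cases}
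\end{equation}
There are $n$ linear factors in each case. For $u\in\{i,j\}$ we have $(1+r^2z^2)^{-1}(1-ruz)=(1+ruz)^{-1}$. Applying this to the first $p$ factors shows that $M_r\in\mathcal M$. The noncommuting first factor in the complex case is what defeats all axes at once.

\claim{Lemma 6} Let $P$ be a real polynomial that is positive on $[-1,1]$, and let $s=\sin\omega$. There is a polynomial filter $\Gamma$ with a summable inverse such that $\|\Gamma\|_2^2=\av{P(s)}$ and
\[
\rho(M_r\Gamma)\ge r^{N+2}\,\GM\Big(\frac{(2+2s)^NP(s)+(2-2s)^NP(-s)}2\Big).
\]
For $P=1$ we may take $\Gamma=1$.

\begin{proof}
By the Fej\'er--Riesz theorem \cite{gs}, $P(s)=|f(e^{i\omega})|^2$ for a complex polynomial $f$ with no zero in the closed disc. Obtain $\Gamma$ by replacing $i$ with $j$ in the coefficients of $f$. It has the stated norm and a summable inverse.

Put $U=(1-rjz)^N\Gamma$. The matrix $\widehat U$ is diagonal in an orthonormal eigenbasis of $\chi(j)$. On the eigenvectors with eigenvalues $\pm i$, the matrix $\widehat U\widehat U^H$ has eigenvalues
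\[
m_\pm=(1+r^2\pm2rs)^NP(\pm s)\ge r^N(2\pm2s)^NP(\pm s).
\]
Consequently
\[
\widehat U\widehat U^H=A\begin{pmatrix}1&-i\tau\\ i\tau&1\end{pmatrix},\qquad A=\frac{m_++m_-}2,\quad\tau=\frac{m_+-m_-}{m_++m_-}.
\]
It suffices to show that $\rho(M_r\Gamma)\ge r^2\GM(A)$. The scalar factor in (\ref{extremal}) may be ignored, since $\GM(|1+r^2z^2|)=1$. In the real case this gives $\rho(M_r\Gamma)=\GM(A)$.

In the complex case, fix a unit vector $\xi$. Define a real unit vector $(y_1,y_2,y_3)$ by $y_1=|\xi_1|^2-|\xi_2|^2$ and $y_2+iy_3=-2i\bar\xi_1\xi_2$. The factor $1-riz$ is represented by $\mathrm{diag}(1-riz,1+riz)$. With $c=\cos\omega$, we have $(1-riz)\overline{(1+riz)}=1-r^2-2irc$. It follows that
\[
\big|\xi^H\mathrm{diag}(1-riz,1+riz)\,\widehat U\big|^2=A\,Q,
\]
where
\[
Q(\omega)=1+r^2+2ry_1s+\tau\big((1-r^2)y_2+2ry_3c\big).
\]
Let $b=1+r^2-(1-r^2)|y_2|$, so that $b\ge2r^2$. Since $(1-r^2)^2+(2r)^2=(1+r^2)^2$, the Cauchy--Schwarz inequality also gives $b\ge2r\sqrt{y_1^2+y_3^2}$. As $|\tau|\le1$,
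\[
Q(\omega)\ge b+2ry_1s+2r\tau y_3c\ge0 .
\]
The substitution $\omega\mapsto\pi-\omega$ fixes $s$ and $\tau$ and changes the sign of $c$. Using $|\tau|\le1$ again,
\[
Q(\omega)Q(\pi-\omega)\ge(b+2ry_1s+2ry_3c)(b+2ry_1s-2ry_3c).
\]
By (\ref{jensen}), each factor on the right has geometric mean at least $b/2\ge r^2$. Hence $\GM(Q)\ge r^2$ for every $\xi$, as required.
\end{proof}

Lemmas 3, 5 and 6 now determine the four ratios. Both theorems apply to either class $\mathcal M$ and either kind of split, with $N$ as in Section 3.

\claim{Theorem 1 (qARMA data)}
(a) For every $M\in\mathcal M$, every noise $\epsilon$ and every $T$, the data $x=M\epsilon$ satisfy
\[
\E\|g_{\rm av}x\|_T^2\le\Lambda_N\,\E L_T(M).
\]
(b) For every $0<c<\Lambda_N$, there are $M\in\mathcal M$ and a bounded i.i.d.\ noise such that, on $x=M\epsilon$, every split predictor satisfies
\begin{equation}\label{linear}
\liminf_{T\to\infty}\frac1T\,\E\big[\|x-\tilde x\|_T^2-c\,L_T(M)\big]>0 .
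\end{equation}

\begin{proof}
(a) Let $W$ be the product of the list of $N$ factors used in Section 3.1. Then $g_{\rm av}x=g_SW\epsilon$. By (\ref{outer}) and Lemma 3,
\[
\|g_SW\|_2^2\le\av{|g_S|^2S}=\GM(S)\le\Lambda_N .
\]
The claim follows from (\ref{htwo}).

(b) Lemma 6 with $P=1$ and Lemma 1 give $\rho(M_r)\ge r^{N+2}\Lambda_N$. This exceeds $c$ for $r$ close to $1$. Apply Lemma 5 with $\Psi=M=M_r$ and $\rho'=c$, and note that $\E L_T(M)\le4T$.
\end{proof}

\claim{Theorem 2 (arbitrary data)}
(a) For every $M\in\mathcal M$, every sequence $x$ and every $T$,
\[
\|g_{\max}x\|_T^2\le\Delta^NL_T(M).
\]
(b) For every $0<c<\Delta^N$, there are $M\in\mathcal M$ and a bounded random sequence $x$ on which every split predictor satisfies (\ref{linear}).

\begin{proof}
(a) With $W$ as above, $g_{\max}x=g_{S_1}W(M^{-1}x)$. By (\ref{outer}) and Lemma 3, $|g_{S_1}|^2\|\widehat W\|^2\le\GM(S_1)\le\Delta^N$ almost everywhere. The claim follows from (\ref{hinf}).

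(b) Choose $r<1$ with $r^{N+3}\Delta^N>c$. The function that equals $2$ for $\sin\omega\ge0$ and $0$ elsewhere has mean $1$. Approximating from above gives a polynomial $P$ that is positive on $[-1,1]$, is at least $2$ on $[0,1]$, and has $\av{P(\sin\omega)}\le1/r$. Lemmas 6 and 1 give
\[
\rho(M_r\Gamma)\ge r^{N+2}\,\GM\big((2+2|\sin\omega|)^N\big)=r^{N+2}\Delta^N>c/r .
\]
Apply Lemma 5 with $\Psi=M_r\Gamma$ and $\rho'=c/r$. The sequence $x=\Psi\epsilon$ is bounded, and (\ref{htwo}) gives $\E L_T(M_r)=\E\|\Gamma\epsilon\|_T^2\le4T/r$.
\end{proof}

\subsection{Loss Bound for Algorithm 1}

The real ratios can be attained without knowing the model. The additive term does not depend on the distance of the roots from the circle.

\claim{Theorem 3} On every sequence with $|x_t|\le X$, Algorithm 1 satisfies
\[
\|x-\tilde x\|_T^2\le\Delta^n\inf_{M\in\mathcal M}L_T(M)+O\big(X^2(p+q)\log(nT)\big).
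\]
If, in addition, $x=M\epsilon$ for some $M\in\mathcal M$ and some noise $\epsilon$, then
\[
\E\|x-\tilde x\|_T^2\le\Lambda_n\,\E L_T(M)+O\big(X^2(p+q)\log(nT)\big).
\]
The implied constants are absolute. For no component-wise algorithm can $\Delta^n$ or $\Lambda_n$ be lowered, even if the additive term is relaxed to $o(T)$.

\begin{proof}
Fix $M=F_1\cdots F_n$, and take a list $F_1',\dots,F_n'$ from the nets whose sections are within $\delta$ of those of $M$. On $|z|=r$, the inverse of any section has norm at most $1/(1-r)=T^2$. Hence $\widehat F_l=(I+E_l)\widehat F_l'$ there, with $\|E_l\|\le\delta T^2=1/(nT)$. Explicitly, $E_l=(\widehat B-\widehat B')(I+\widehat B')^{-1}$ for a section, and $E_l=(I+\widehat B)^{-1}(\widehat B'-\widehat B)$ for an inverse.

Each singular value of $\widehat F_l$ is thus at most $1+1/(nT)$ times the corresponding one of $\widehat F_l'$. Replacing $z$ by $rz$ takes sections to sections. Lemma 3 therefore gives $\GM(S_1')\le\Delta^n$, $\GM(S')\le\Lambda_n$, and
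\[
\|\widehat M(re^{i\omega})\|^2\le e^{2/T}S_1',\qquad\tfrac12\|\widehat M(re^{i\omega})\|_F^2\le e^{2/T}S' .
\]

For a signal $y$, write $y_t^\circ=r^ty_t$. The filter $g=g_{S_1'}(z/r)\in\mathcal E$ satisfies
\[
(gx)^\circ=g_{S_1'}(z)\,M(rz)\,(M^{-1}x)^\circ .
\]
Since $r^{-2T}\le e^{4/T}$, (\ref{hinf}) yields $\|gx\|_T^2\le e^{6/T}\Delta^nL_T(M)$. The filter $1\in\mathcal E$ has loss at most $X^2T$. The smaller of these two losses, say $\ell$, therefore satisfies
\[
\ell\le e^{-6/T}\ell+6\ell/T\le\Delta^nL_T(M)+6X^2 .
\]

Clipping does not increase any error. The squared loss on $[-X,X]$ is $1/(8X^2)$-exp-concave, so on each channel the weighted mean has regret at most $8X^2\log|\mathcal E|$ against every member of $\mathcal E$ \cite[\S3.3]{plg}. Summing over the four channels and using Remark 1 proves the first bound.

For the second, use $g=g_{S'}(z/r)$. Since $\epsilon^\circ$ is again a noise, (\ref{htwo}) gives $\E\|gx\|_T^2\le e^{6/T}\Lambda_n\E L_T(M)$. The rest of the argument applies to the expected losses. The last assertion follows from Theorems 1(b) and 2(b).
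\end{proof}

\subsection{Lower Bound for the Quaternion Algorithms}

The predictor of \cite{puli} multiplies the data on the left. Its advantage therefore depends on how the channels are labeled. Let $u^\sharp$ denote $u$ with its $j$ and $k$ coordinates exchanged. This map is an isometry, and $(uv)^\sharp=v^\sharp u^\sharp$.

Consider predictions $\tilde y_t=\sum_{l=1}^d\gamma_{lt}y_{t-l}$ of a signal $y$, where $\gamma_t\in\mathbf H^d$ is a function of $y_1,\dots,y_{t-1}$ and $d$ may depend on $T$. Assume that
\begin{equation}\label{slow}
d\,\E\sum_{t<T}\|\gamma_{t+1}-\gamma_t\|^2=o(T).
\end{equation}

Both algorithms of \cite{puli} satisfy (\ref{slow}) on bounded data, with $d=p+m=O(\log T)$. In the notation of that paper, the diameter $D$ and the gradient bound $G$ are then polylogarithmic in $T$. The gradient algorithm moves by $O(G/t)$ at time $t$. For the Newton algorithm, the projection is nonexpansive in the norm of $A_{qt}\succeq(\eta/D)^2I$. Its squared steps therefore sum to at most
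\[
D^2\sum_t\nabla_t^HA_{qt}^{-1}\nabla_t\le4dD^2\log(1+TG^2D^2/\eta^2)\le4dD^2\log(1+T).
\]
Here we used the log-determinant bound of \cite{ons}, in the form proved in \cite[Lemma 8]{puli}, and $\eta\ge8GD$.

\claim{Theorem 4} Let $M\in\mathcal M$, let $\epsilon$ be a bounded i.i.d.\ noise with covariance $\sigma^2I_4$, $\sigma>0$, and let $y=(M\epsilon)^\sharp$. Under (\ref{slow}),
\[
\liminf_{T\to\infty}\frac{\E\|y-\tilde y\|_T^2}{\E\|\epsilon\|_T^2}\ge\rho_{\mathbf R}(M).
\]
A fixed component-wise filter has ratio at most $\rho_{\mathbf R}(M)$ on the same data, and $\sup_{M\in\mathcal M}\rho_{\mathbf R}(M)=\Lambda_n$.

\begin{proof}
Write $M=\sum_lh_lz^l$, so that $y_t=\sum_l\epsilon^\sharp_{t-l}h_l^\sharp$. Fix an integer $L\ge1$. For $t\ge L$, freeze the coefficients at time $t-L+1$ and put $g=1-\sum_l\gamma_{l,t-L+1}z^l$. This filter depends only on the noise up to time $t-L$. Its error is
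\[
(gy)_t=\sum_lJ_l(\epsilon_{t-l}^\sharp),\qquad J_l(u)=\sum_{a=0}^lg_a\,u\,h_{l-a}^\sharp .
\]
The real linear map $u\mapsto vuw$ has trace $4\re(v)\re(w)$. So the sixteen such maps with $v,w\in\{1,i,j,k\}$ are orthogonal in the Frobenius inner product, with squared norm $4$. Expanding $J_l$ in this basis and keeping only the terms with $v=1$ gives
\[
\|J_l\|_F^2\ge4\Big|\sum_{a=0}^l\re(g_a)h_{l-a}\Big|^2 .
\]
Given the noise up to time $t-L$, the terms of $(gy)_t$ with $l<L$ are independent and centered, and the others are fixed. Hence $\E|(gy)_t|^2\ge4\sigma^2v_L$, where $v_L$ is the quantity of Lemma 4 for the row of coordinate series of $M$.

Let $X$ bound $|y_t|$. Freezing changes the prediction by at most $X\sqrt d\,\|\gamma_t-\gamma_{t-L+1}\|$. The squares of these changes sum to at most $X^2dL^2\sum_{t<T}\|\gamma_{t+1}-\gamma_t\|^2$, whose expectation is $o(T)$. By Minkowski's inequality, the lower limit in the theorem is at least $v_L$. Letting $L\to\infty$ and using Lemma 4 proves the bound.

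Real filters commute with $\sharp$. By (\ref{outer}) and (\ref{htwo}), the filter $g_w$ with $w=\frac12\|\widehat M\|_F^2$ has ratio at most $\rho_{\mathbf R}(M)$. The supremum follows from Lemmas 1, 3 and 6.
\end{proof}

\section{Examples}

The following values come from the formulas above. No simulation is involved.

\medskip
\emph{Example 1} (size of the advantage): The first constants in (\ref{const}) are as follows, after rounding.
\begin{center}
\begin{tabular}{c|cccccc}
$n$&1&2&3&4&5&6\\ \hline
$\Lambda_n$&2&5.83&18&56.6&179&571\\
$\Delta^n$&3.21&10.3&33.1&106&341&1094
\end{tabular}
\end{center}
The simulations of \cite{puli} use the order $(4,2)$. On qARMA data of this order, the gain over the best component-wise predictor can approach $\Lambda_6\approx571$ and cannot exceed it. Under their Assumption 2 the limit is $\Lambda_5\approx179$, and no increase of $q$ raises it. The uniform noise of their second example satisfies the hypothesis of Theorem 4.

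\medskip
\emph{Example 2} (the smallest extremal models): For $x_t=\epsilon_t-rj\epsilon_{t-1}$ with standard Gaussian noise, each channel is white. The component-wise ratio is $1+r^2$, which tends to $\Lambda_1=2$. A complex predictor with axis $j$ loses nothing on this model. For $M=(1-riz)(1-rjz)$, that is,
\[
x_t=\epsilon_t-r(i+j)\epsilon_{t-1}+r^2k\epsilon_{t-2},
\]
Lemma 6 shows that every axis loses a factor of at least $2r^3$.

\medskip
\emph{Example 3} (the quaternion structure is needed): Take standard Gaussian noise with real channels $\epsilon^{(1)},\dots,\epsilon^{(4)}$. Let $x_t^{(1)}=\epsilon_t^{(1)}+b\,\epsilon_{t-1}^{(2)}$, and let the other channels equal the noise. This four-channel MA(1) model is invertible for every $b$, since its coefficient matrix is nilpotent. Each channel is white, so the component-wise ratio is $1+b^2/4$, which is unbounded.

\section{Conclusion}

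We determined the exact competitive ratios of real and complex split prediction against qARMA models under the squared loss, on model data and on arbitrary data. They are finite, independent of any stability margin, and grow like $(3.2099\ldots)^n$. They mark the limit of the advantage observed by Pu and Li, and a component-wise online algorithm attains the real ones. We have not determined the complex ratios for the class $\mathcal A_{0,q}$ with $q\ge2$, and we do not know whether Theorem 3 can be achieved in time polynomial in both $p+q$ and $T$.

\end{document}
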